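\documentclass[12pt]{article}
\usepackage{amsthm,amsfonts,amssymb,amsmath,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CI}{\widehat{\mathrm{CI}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Non-random Width Implies Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order-statistic interval for a median has a non-random limiting width when the sample median is asymptotically normal. Paul and Kuchibhotla found that the limit is random in non-normal cases. We show that this is an instance of a law for arbitrary estimators. Recompute an estimator on all subsamples containing a fraction $p<1/2$ of the data, and form percentile intervals. If their scaled widths are asymptotically non-random, then their endpoints are asymptotically normal. No smoothness, moment or rate condition is needed, and the statement is false for every $p\ge1/2$. When single observations have negligible influence, it holds for all $p<1$, and it implies that Efron's bootstrap can be consistent only for asymptotically normal estimators. For estimators that are insensitive to replacing a vanishing fraction of the data, non-random width is equivalent to joint asymptotic normality on overlapping samples. Under such joint normality we construct a consistent standard error that uses neither the rate of convergence nor asymptotic linearity. The oracle Wald interval is then computable, at the cost of an arbitrarily small fixed fraction of the sample.
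\end{abstract}

\section{Introduction}

The width of a Wald interval is non-random to first order, and one tends to expect the same of other confidence intervals. \citet{PK} showed that the classical distribution-free interval for a median does not behave this way. Suppose that the distribution function of the data satisfies $F(\theta_0+h)-1/2\approx M|h|^\rho\,\mathrm{sgn}(h)$ near the median $\theta_0$. With $g(x)=|x|^{1/\rho}\mathrm{sgn}(x)$ and $Z\sim N(0,1)$, they prove that
\begin{equation}\label{eq:PK}
\frac{\text{Width of the order-statistic interval}}{\text{Width of the oracle Wald interval}}
\ \overset{d}{\to}\ \frac{g(Z/z_{\alpha/2}+1)-g(Z/z_{\alpha/2}-1)}{2}.
\end{equation}
The limit is constant exactly when $\rho=1$. This is also exactly when the sample median is asymptotically normal.

Their interest in \eqref{eq:PK} comes from HulC \citep{HulC} and its generalization GHulC. These methods apply intervals for the median to refits of an arbitrary estimator whose rate of convergence is unknown. Two questions arise at that level of generality. Is the link between non-random width and normality special to the median? And when can the oracle Wald interval be computed from refits alone?

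The order-statistic interval is a percentile interval of subsample medians (Remark~\ref{rem:cases}), so it has an analogue for every estimator. We prove that for these intervals
\[
\text{non-random limiting width}\quad\Longrightarrow\quad\text{asymptotic normality}.
\]
Converses of this kind are known for the bootstrap in structured settings: linear statistics \citep{GZ,Mammen}, sample quantiles \citep{Knight}, and directionally differentiable functions of an estimator with a Gaussian limit \citep{Dumbgen,FS}. In each case the form of the statistic is given in advance. Here nothing is given, and the Gaussian structure has to be produced from the hypothesis on the width. We know of no earlier result of this type for general statistics. Our results are the following.
\begin{enumerate}
\item For subsamples of relative size $p<1/2$, a resampling distribution of non-random shape has an asymptotically normal location (Theorem~\ref{thm:main}). The statistic is arbitrary, and the sample space and the distribution may change with the sample size. The threshold $1/2$ is sharp (Proposition~\ref{prop:sharp}).
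\item If single observations have negligible influence, the conclusion holds for every $p<1$. Hence Efron's bootstrap is inconsistent for every such estimator with a non-normal limit (Corollary~\ref{cor:boot}).
\item For stable estimators, non-random width at one $p<1/2$, non-random width at every $p$, and joint normality on overlapping samples are equivalent (Theorem~\ref{thm:equiv}).
\item Under joint normality, a single procedure estimates the standard error consistently, whatever the rate (Theorem~\ref{thm:wald}).
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:ci} defines the intervals, and Section~\ref{sec:width} contains the results on their width. Section~\ref{sec:wald} constructs the Wald interval, and Section~\ref{sec:end} lists open problems. The appendix reviews earlier work and gives all proofs.

Throughout, $X_1,X_2,\dots$ are i.i.d.\ with law $P$, the data are $X=(X_1,\dots,X_N)$, and $m/N\to p\in(0,1)$. Every object, including $P$, may depend on a suppressed index along which $m\to\infty$. We write $[n]=\{1,\dots,n\}$ and $z_a=\Phi^{-1}(1-a)$. A sequence $G$ is called \emph{asymptotically normal} if, after subtracting constants, it is tight and all its subsequential limits are normal. Variance zero is allowed.

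\section{Subsample Confidence Intervals}\label{sec:ci}

Let $\widehat\theta$ be a symmetric real function of $m$ observations. For an $m$-element set $S$, let $\widehat\theta_S$ be its value on $(X_j)_{j\in S}$. Let $\theta_0$ and $\sigma_m>0$ be constants such that
\[
T=(\widehat\theta_{[m]}-\theta_0)/\sigma_m\quad\text{is tight}.
\]
The scale $\sigma_m$ is used only in the analysis. For $0<a<b<1$, define
\[
\widehat F(x)=\binom Nm^{-1}\sum_{S\subseteq[N],\,|S|=m}\mathbf 1\{\widehat\theta_S\le x\},\qquad
\widehat Q(a)=\inf\{x:\widehat F(x)\ge a\},
\]
and $\CI_{a,b}=[\widehat Q(a),\widehat Q(b)]$. We say that \emph{the width is asymptotically non-random} if, for all $0<a<b<1$, there are constants $w_m(a,b)$ with
\begin{equation}\label{eq:nonrandom}
\mathrm{Width}(\CI_{a,b})/\sigma_m-w_m(a,b)\overset{P}{\to}0 .
\end{equation}

\begin{remark}[The order-statistic interval and GHulC]\label{rem:cases}
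Let $\widehat\theta$ be the median of an odd number of continuous observations. Then $\widehat F(X_{(k)})$ is a hypergeometric tail probability that does not depend on the data. Hence $\widehat Q(a)=X_{(k)}$ for a non-random
\[
k=N/2+\tfrac12\Phi^{-1}(a)\sqrt{N(1-p)/p}+o(\sqrt N).
\]
The interval in \eqref{eq:PK} is therefore $\CI_{a,b}$, with $a$ and $b$ tending to $\Phi(\mp z_{\alpha/2}\sqrt{p/(1-p)})$.

For a general estimator, $\CI_{a,b}$ is the GHulC construction with all subsamples in place of $B=\lfloor N/m\rfloor$ disjoint batches. This removes the randomness caused by the choice of batches. If $\widehat\theta$ is median unbiased for $\theta_0$, then the inequality of \citet{Hoeffding} for U-statistics shows that $\CI_{1/2-\delta,1/2+\delta}$ has coverage at least $1-2e^{-2B\delta^2}$.
\end{remark}

\section{Width Analysis}\label{sec:width}

\subsection{Width analysis for arbitrary estimators}

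We state the main result for a wider class of resampling schemes. An \emph{$m$-resample} is a random variable
\[
T^*=\tau(X_{I_1},\dots,X_{I_m},\omega).
\]
Here $\tau$ is any measurable real function, $(I_1,\dots,I_m)$ is drawn uniformly without replacement from $[N]$, and $\omega$ is auxiliary randomness. The data, the indices and $\omega$ are independent.

A statistic $G=G(X)$ has \emph{negligible influence} if
\begin{equation}\label{eq:influence}
\max_{j}|G(X)-G(X^{(j)})|\overset{P}{\to}0,
\end{equation}
where $X^{(j)}$ is the sample with $X_j$ replaced by an independent copy.

\begin{theorem}\label{thm:main}
Let $T^*$ be an $m$-resample and $G=G(X)$ a statistic. Suppose that the conditional law of $T^*-G$ given $X$ converges weakly, in probability, to a non-random probability measure. If $p<1/2$, then $G$ is asymptotically normal. If $G$ has negligible influence, the same holds for every $p\in(0,1)$.
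\end{theorem}

\paragraph{Outline of the proof.} For small $t$, the conditional characteristic function $U=\E[e^{\ii tT^*}\mid X]$ is a bounded U-statistic. Its modulus is asymptotically constant, and its phase is $tG$ up to a constant. We show that such a U-statistic has a Gaussian phase.

The first step excludes Poisson behavior. If rare observations could move $U$, we could plant $n$ of them without changing $|U|$. After an application of Ramsey's theorem, the result is an entire function of $n$. For $p<1/2$ this function grows slowly enough for Carlson's theorem to apply, and it is forced to be constant.

The second step tilts the distribution of part of the sample, in directions that may depend on earlier observations. This gives an entire function of the size of the tilt, with constant modulus on the real line. By Hadamard's theorem its phase is linear. We deduce that the Doob martingale of the kernel of $U$ has non-random modulus at all times. A martingale with small jumps and non-random modulus has a Gaussian phase.

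\begin{cor}\label{cor:width}
If $p<1/2$ and the width is asymptotically non-random, then $\widehat Q(a)/\sigma_m$ is asymptotically normal for every $a\in(0,1)$.
\end{cor}

\begin{prop}\label{prop:sharp}
For every $p\in[1/2,1)$ there are distributions and estimators, with $\sigma_m=1$, for which the width is asymptotically non-random and every $\widehat Q(a)$ converges to a law supported on exactly two points.
\end{prop}

A bootstrap sample contains about $0.632N$ distinct observations, so Theorem~\ref{thm:main} also applies to it.

\begin{cor}\label{cor:boot}
Let $\widehat\theta_N$ be an estimator, and let $\widehat\theta_N^*$ be its value on $N$ draws with replacement from the data. Suppose that $(\widehat\theta_N-\theta_0)/\sigma_N$ has negligible influence and converges in law to $J$. If the conditional law of $(\widehat\theta^*_N-\widehat\theta_N)/\sigma_N$ converges weakly, in probability, to a non-random probability measure, then $J$ is normal. In particular, the bootstrap is consistent for $J$ only if $J$ is normal.
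\end{cor}

By the Cram\'er--Wold device, Theorem~\ref{thm:main} and Corollary~\ref{cor:boot} extend to vector-valued statistics.

\subsection{Width analysis for stable estimators}

Corollary~\ref{cor:width} concerns the endpoints of the interval. To reach the estimator itself, one more condition is needed. For example, let the $X_j$ be uniform on $[0,1]$, and let $\widehat\theta_S$ be a fixed function of $\sum_{j\in S}X_j$ modulo one. The refits are pairwise independent, so $\widehat F$ has a non-random limit. Yet $\widehat\theta$ can have any law.

We call $\widehat\theta$ \emph{stable} if replacing any number $k=o(m)$ of its arguments by independent copies changes it by $o_P(\sigma_m)$. We call it \emph{jointly normal} if the following holds for all $x\in[0,1)$ and $k\ge1$. Take $k$ samples of size $m$ that share their first $\lfloor xm\rfloor$ observations and are otherwise independent. Then every subsequential limit of the $k$ values of $T$ is multivariate normal. The covariances are not restricted.

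\begin{theorem}\label{thm:equiv}
For a stable estimator, the following are equivalent.
\begin{enumerate}
\item[(a)] The width is asymptotically non-random for some sequence $N$ with $m/N\to p\in(0,1/2)$.
\item[(b)] The width is asymptotically non-random for every sequence $N$ with $m/N\to p\in(0,1)$.
\item[(c)] The estimator is jointly normal.
\end{enumerate}
\end{theorem}

\begin{remark}[Non-normal limits]
By Theorem~\ref{thm:equiv}, property \eqref{eq:nonrandom} fails at every $p<1/2$ for every stable estimator with a non-normal limit. Stability is usually easy to check. Replacing $o(m)$ observations changes the empirical distribution function by $o_P(m^{-1/2})$, which covers the sample medians in \eqref{eq:PK}. It leaves the sample maximum unchanged with probability tending to one. It is also negligible for a mean in the domain of attraction of a stable law of index $\gamma\in(1,2)$, and for a degenerate U-statistic with a fixed square-integrable kernel. The maximum and the heavy-tailed mean violate \eqref{eq:influence}, which Theorem~\ref{thm:equiv} does not require.
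\end{remark}

\section{The Oracle Wald Interval}\label{sec:wald}

Joint normality does not imply asymptotic linearity or any particular rate. The usual rescalings of the subsample spread are therefore not available. For instance, the jackknife variance of a degenerate U-statistic of order two is too large, in expectation, by a factor tending to two.

We use the way refits decorrelate as their overlap decreases. Suppose that $T\overset{d}{\to}N(0,1)$. We show that the difference between two values of $T$ that share a fraction $x$ of their data has limiting variance $2v(x)$, where, along subsequences,
\begin{equation}\label{eq:v}
v(x)=1-\sum_{k\ge1}w_kx^k,\qquad w_k\ge0,\qquad\sum_{k\ge1}w_k\le1 .
\end{equation}
The quantity we need is $\sigma_m^2v(0)$. When $m>N/2$, overlap zero cannot be observed. However, the sign constraints in \eqref{eq:v} make extrapolation to zero consistent, with no regularization parameter.

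\begin{algorithm}
\caption{Wald interval with unknown rate}\label{alg:wald}
\KwIn{Data $X_1,\dots,X_N$, an estimator $\widehat\theta$ using $m<N$ observations, level $1-\alpha$}
\KwOut{A standard error $\widehat\sigma$ and a confidence interval}
For each integer $j$ with $m^2/N\le j<m$, let $s_j$ be a median of $|\widehat\theta_S-\widehat\theta_{S'}|$ over the pairs of $m$-subsets of $[N]$ with $|S\cap S'|=j$. Set $\widehat v_j=s_j^2/(2z_{1/4}^2)$.\\
Choose $\widehat w_1,\dots,\widehat w_m\ge0$ to minimize $\sum_j\big(\widehat v_j-\sum_{k=1}^m\widehat w_k\{1-(j/m)^k\}\big)^2$.\\
Return $\widehat\sigma=(\sum_k\widehat w_k)^{1/2}$ and the interval $\widehat\theta_{[m]}\pm z_{\alpha/2}\widehat\sigma$.
\end{algorithm}

\begin{theorem}\label{thm:wald}
Suppose that $\widehat\theta$ is jointly normal and $T\overset{d}{\to}N(0,1)$. For every $p\in(0,1)$, Algorithm~\ref{alg:wald} satisfies $\widehat\sigma/\sigma_m\overset{P}{\to}1$. Hence its coverage of $\theta_0$ tends to $1-\alpha$, and the ratio of its width to that of the oracle interval $\widehat\theta_{[m]}\pm z_{\alpha/2}\sigma_m$ tends to one in probability.
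\end{theorem}

\begin{remark}[A dichotomy]
Consider a stable estimator with a non-degenerate limit law whose median is zero. By Theorems~\ref{thm:equiv} and~\ref{thm:wald}, either its subsample intervals have random width at every $p<1/2$, or its limit is normal and Algorithm~\ref{alg:wald} recovers its oracle Wald interval. The oracle here uses $m$ of the $N$ observations, and $p$ may be any fixed number below one.
\end{remark}

\section{Conclusions and Future Directions}\label{sec:end}

The random limit in \eqref{eq:PK} reflects a general fact. Among stable estimators, subsample intervals have non-random width precisely in the jointly normal case. In that case the standard error can be learned without knowing the rate.

Several questions remain. Our results concern resampling intervals, and the proofs use \eqref{eq:nonrandom} at all levels $(a,b)$. The arguments rely on compactness, so they give no rates; in particular, Algorithm~\ref{alg:wald} may converge slowly when $p$ is close to one. We also do not know whether \eqref{eq:influence} can be dropped from the last sentence of Corollary~\ref{cor:boot}.

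\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}\Large\bf Appendix to ``Non-random Width Implies Asymptotic Normality''\end{center}

\section{Literature Review on Resampling and Normality}

For sums of uniformly negligible independent variables, Raikov's classical theorem relates the central limit theorem to the convergence of the sum of squares to a constant. \citet{GZ} and \citet{Mammen} proved bootstrap counterparts for means and for linear statistics. In that setting they do not need \eqref{eq:influence}. \citet{Knight} treated non-regular sample quantiles. \citet{Dumbgen} and \citet{FS} showed that a non-linear directional derivative makes the bootstrap inconsistent. In locally asymptotically normal models, \citet{Beran} characterized the success of the bootstrap by local equivariance and a convolution property. \citet{AS} identified the bootstrap limit under bounds on the first three derivatives of a smooth approximation to the statistic.

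\citet{Hartigan} characterized when a statistic and its subsample values behave jointly like sample means, and \citet{Wu} studied the histogram of subsample values. Joint normality in our sense allows any covariance, so it includes statistics with no linear part. Overlapping subsamples are used for median-of-means estimation by \citet{Minsker}, and \citet{GR} derandomize HulC by voting.

When $m/N\to0$, the subsample distribution is non-random for every limit law \citep{PR}. The assumption $p>0$ is therefore essential. In that regime the rate must be known or estimated from a model for it \citep{BPR}. Unbiased variance estimation from pairs of disjoint subsamples, as in \citet{WL}, requires $m\le N/2$.

Our proofs borrow several ideas. The use of Hoeffding's decomposition to analyze refits goes back to \citet{ES}. Lemmas~\ref{lem:overlap} and~\ref{lem:tilt} use Lindeberg's replacement method, in the spirit of \citet{MOO}. Continuing a local shift to complex values is familiar from the convolution theorem, and Hadamard's factorization plays the role it has in Cram\'er's decomposition theorem. On Gaussian space, normality is linked to a gradient of non-random length by \citet{NO}, and to a small Hessian by \citet{Chatterjee}. These two results motivated Lemma~\ref{lem:modulus}.

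\section{Auxiliary Results}

Constants $C$ do not depend on $m$. When working with random analytic functions, we place all variables on one probability space and pass to almost surely convergent subsequences. We use the martingale inequalities of Doob, Burkholder and Rosenthal \citep[Chapter~2]{HH}.

Let $\F_j=\sigma(X_1,\dots,X_j)$. A \emph{kernel} is a symmetric complex function $\varphi$ of $X_1,\dots,X_m$ with $|\varphi|\le1$. Let $\varphi=\sum_{A\subseteq[m]}\varphi_A$ be its Hoeffding decomposition. The weights $W_k=\sum_{|A|=k}\E|\varphi_A|^2$ sum to at most one. Put
\[
M_j=\E[\varphi\mid\F_j],\qquad\Delta_j=M_j-M_{j-1},\qquad M(x)=M_{\lfloor xm\rfloor},\qquad\F(x)=\F_{\lfloor xm\rfloor}.
\]
Write $\Delta_j(z)$ for the value of $\Delta_j$ when $X_j=z$. Then
\begin{gather}
\E|M_j|^2=\sum_kW_k\binom jk\Big/\binom mk,\label{F1}\\
\int|\Delta_j(z)|^2P(dz)\le\frac1{m-j+1},\label{F2}\\
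\E|\Delta_j|^q\ \text{ is non-decreasing in $j$ for every }q\ge1.\label{F3}
\end{gather}
Identity \eqref{F1} follows from $M_j=\sum_{A\subseteq[j]}\varphi_A$. The ratio in it tends to $x^k$, uniformly in $k$, when $j/m\to x<1$. Inequality \eqref{F2} is Bessel's inequality given $\F_{j-1}$. For \eqref{F3}, symmetry shows that $\Delta_j(z)$ is an average of $\Delta_{j+1}(z)$. By \eqref{F2}, the functions $x\mapsto\E|M(x)|^2$ have a subsequence converging to a locally Lipschitz function on $[0,1)$.

We call a sequence of kernels \emph{Lindeberg} if $m\E|\Delta_{\lfloor xm\rfloor}|^3\to0$ for every $x\in(0,1)$. Finally, $U=U(X)$ denotes the average of $\varphi(X_S)$ over all $m$-subsets $S$ of $[N]$.

\subsection*{Excluding jumps}

\begin{lemma}\label{lem:ramsey}
Fix $p\in(0,1/2)$ and $c,\delta>0$. There are $L_0$ and $\epsilon>0$ with the following property. Let $f$ map the subsets of some $[L]$ into the closed unit disc, and suppose that
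\[
\Bigg|\,\Big|\sum_{K\subseteq J}p^{|K|}(1-p)^{|J\setminus K|}f(K)\Big|-c\,\Bigg|\le\epsilon\qquad\text{for all }J\subseteq[L].
\]
Then fewer than $L_0$ indices $l$ satisfy $|f(\{l\})-f(\emptyset)|>\delta$.
\end{lemma}

\begin{proof}
Suppose not. After restricting to the offending indices, we have for every $L$ an example with $\epsilon=1/L$ in which all indices offend. Given $R$, partition the disc into finitely many cells of diameter at most $1/R$. By Ramsey's theorem, for large $L$ there is an $R$-element set on whose subsets the cell of $f(K)$ depends only on $|K|$. Letting $R\to\infty$ along a subsequence gives numbers $|f_k|\le1$ with $|f_1-f_0|\ge\delta$ and
\[
\Big|\sum_{k=0}^n\binom nkp^k(1-p)^{n-k}f_k\Big|=c\qquad(n=0,1,2,\dots).
\]
Let $q=p/(1-p)<1$ and $H(s)=(1-p)^s\sum_{k\ge0}\binom skq^kf_k$. Fix $r\in(q,1)$. Cauchy's estimate gives $|\binom sk|\le r^{-k}\max_{|w|=r}|(1+w)^s|$. So $H$ is entire, and
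\[
|H(s)|\le C\exp\{C|\re s|+\arcsin(r)\,|\im s|\}.
\]

Carlson's theorem \citep[Section~9.2]{Boas} states that an entire function of exponential type is identically zero if it vanishes at the non-negative integers and is $O(e^{\kappa|s|})$ on the imaginary axis for some $\kappa<\pi$. Since $2\arcsin r<\pi$, we obtain $H(s)\overline{H(\bar s)}\equiv c^2$. Thus $H$ has no zeros, is of exponential type, and has constant modulus on the real line. Hence $H(s)=f_0e^{\ii\vartheta s}$ with $\vartheta$ real.

The values $H(0),H(1),\dots$ determine the $f_k$, so $f_k=f_0w^k$ with $w=1+(e^{\ii\vartheta}-1)/p$. Now
\[
|w|^2=1+2(1-p)(1-\cos\vartheta)/p^2 .
\]
As $|f_0|=c>0$ and $|f_k|\le1$, we must have $w=1$. This contradicts $|f_1-f_0|\ge\delta$.
\end{proof}

\begin{lemma}\label{lem:lindeberg}
The kernels are Lindeberg in each of the following cases.
\begin{enumerate}
\item[(i)] $p<1/2$ and $|U|\overset{P}{\to}c>0$.
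\item[(ii)] $U=\chi e^{\ii tG}+o_P(1)$, where $\chi$ and $t$ are constants and $G$ has negligible influence.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D_1,\dots,D_N$ be the Doob increments of $U$. They satisfy \eqref{F2} and \eqref{F3} with $N$ in place of $m$. We first prove that
\begin{equation}\label{eq:D}
N\,\E|D_m|^3\to0.
\end{equation}

\emph{Case (ii).} Let $\xi=\max_j|e^{\ii tG(X)}-e^{\ii tG(X^{(j)})}|$. The Doob increments $D_j'$ of $e^{\ii tG}$ satisfy $|D'_j|\le\E[\xi\mid\F_j]$. By the inequalities of Doob and Burkholder,
\[
\sum_j\E|D_j'|^3\le\big\|\max_j|D'_j|\big\|_2\,\Big\|\sum_j|D'_j|^2\Big\|_2\le C\|\xi\|_2\to0.
\]
Also $\sum_j\E|D_j-\chi D'_j|^2\to0$, and all increments are bounded. Hence $\sum_j\E|D_j|^3\to0$, and \eqref{F3} gives \eqref{eq:D}.

\emph{Case (i).} Fix $\delta>0$ and let $A=\{z:|D_m(z)|>\delta\}$. This set is determined by $\F_{m-1}$. By \eqref{F2}, $NP(A)\le2/\delta^2$ and $N\int|D_m|^3dP\le2\delta+8NP(A)$. It suffices to show that $NP(A)\overset{P}{\to}0$. If this fails, then for some $\eta>0$ the event $\{NP(A)\ge\eta\}$ has probability at least $\eta$ along a subsequence. We condition on this event.

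Fix $L$. Given $\F_{m-1}$, draw $z_1,\dots,z_L$ independently from $P(\cdot\mid A)$, independently of $X_m,\dots,X_N$. For $J\subseteq[L]$, let $X^J$ be the sample with $X_{N+1-l}$ replaced by $z_l$ for $l\in J$. After a random permutation, the last $n=N-m+1$ entries of $X^J$ have conditional density
\[
\binom{Y}{|J|}\Big/\left\{\binom n{|J|}P(A)^{|J|}\right\}
\]
with respect to $P^n$, where $Y$ is the number of entries in $A$. Since $nP(A)\ge\eta/2$, this density has a bounded second moment. By Cauchy--Schwarz and the symmetry of $U$,
\begin{equation}\label{eq:planted}
|U(X^J)|\overset{P}{\to}c\qquad\text{for every }J\subseteq[L].
\end{equation}

Let $f(K)$ be the average of $\varphi(z_K,X_S)$ over the subsets $S\subseteq[N-L]$ of size $m-|K|$. We claim that
\begin{equation}\label{eq:binomial}
U(X^J)=\sum_{K\subseteq J}p^{|K|}(1-p)^{|J\setminus K|}f(K)+o_P(1).
\end{equation}
Sort the subsamples of $X^J$ by the set $K$ of planted points they contain. Their proportions converge to the weights in \eqref{eq:binomial}. The corresponding averages differ from $f(K)$ only in that $S$ may use up to $L$ further unreplaced indices.

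To remove these indices, note that the inclusion indicators of a uniform subset of fixed size have a covariance matrix of norm at most one. For any function $\psi$ of $S$ with $|\psi|\le1$, it follows that $\sum_j|\mathrm{Cov}(\psi,\mathbf1\{j\in S\})|^2\le1$. Therefore
\[
\sum_j\big|\E_S[\psi\mid j\notin S]-\E_S\psi\big|^2\le C .
\]
The unreplaced $X_j$ with $j\ge m$ are exchangeable given $\F_{m-1}$ and $z_1,\dots,z_L$. So excluding one of them changes the average by $O(N^{-1/2})$ in $L^2$. This proves \eqref{eq:binomial}.

By \eqref{eq:planted}, \eqref{eq:binomial} and Lemma~\ref{lem:ramsey},
\[
\frac1L\sum_{l=1}^L\E|U(X^{\{l\}})-U(X)|=\frac pL\sum_{l=1}^L\E|f(\{l\})-f(\emptyset)|+o(1)\le\frac\delta2+\frac{L_0}L+o(1).
\]
But $\E[U(X^{\{l\}})-U(X)\mid\F_{m-1},z_l]=D_m(z_l)$, whose modulus exceeds $\delta$. Taking $L>2L_0/\delta$ gives a contradiction, and \eqref{eq:D} follows.

\emph{From $U$ to $\varphi$.} Let $j=\lfloor xm\rfloor$, and split $\Delta_j=\sum_{k\ge1}\Delta^{(k)}$ by Hoeffding degree. With $\pi_k=\binom mk/\binom Nk\to p^k$,
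\[
D_j=\sum_k\pi_k\Delta^{(k)},\qquad
m\,\E|\Delta^{(k)}|^2=mW_k\binom{j-1}{k-1}\Big/\binom mk\le kx^{k-1}W_k .
\]
Fix $K$ and $\epsilon\in(0,1)$. By the Stone--Weierstrass theorem, there is a finite sum $s_k=\sum_la_l\rho_l^k$, with $\rho_l\in(0,1)$, such that $\sup_k|s_k-p^{-k}\mathbf1\{k\le K\}|\le\epsilon$.

Multiplying the part of degree $k$ by $\rho^k$ is a contraction on $L^3$. Indeed, it amounts to redrawing each coordinate with probability $1-\rho$ and averaging. Hence $\Delta'=\sum_ks_k\pi_k\Delta^{(k)}$ satisfies $\|\Delta'\|_3\le\sum_l|a_l|\,\|D_j\|_3$. By \eqref{F3} and \eqref{eq:D}, $m\E|\Delta'|^3\to0$. Moreover,
\[
\limsup m\,\E|\Delta_j-\Delta'|^2\le\epsilon^2\sup_kkx^{k-1}+4\sup_{k>K}kx^{k-1}.
\]
Since $|\Delta_j|\le2$, we have $|\Delta_j|^3\le8|\Delta'|^3+8|\Delta_j-\Delta'|^2$. Let $K\to\infty$ and $\epsilon\to0$.
\end{proof}

\subsection*{Only pairwise overlaps matter}

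A \emph{pattern} is a family $S_1,\dots,S_k$ of $m$-element index sets such that the sizes of the cells of its Venn diagram, divided by $m$, converge. We require each $S_a$ to have a positive limiting fraction of \emph{private} indices, which belong to no other set.

\begin{lemma}\label{lem:overlap}
Let $\varphi^1,\dots,\varphi^k$ be Lindeberg. If two patterns have the same limits of $|S_a\cap S_b|/m$ for all $a,b$, then their values of $\E\prod_a\varphi^a(X_{S_a})$ differ by $o(1)$. In particular, for Lindeberg kernels and integers $k,l\ge0$,
\begin{equation}\label{eq:UM}
\E\big[U^k\,\overline U^{\,l}\big]-\E\big[M(p)^k\,\overline{M(p)}^{\,l}\big]\to0.
\end{equation}
\end{lemma}

\begin{proof}
A \emph{block} is a set of indices that meets each $S_a$ in $r$ elements, with $r$ fixed. Integrate out all private observations outside the block. Then $\varphi^a$ becomes $\mu_a+d_a$, where $\mu_a$ is its conditional mean given the shared observations outside the block. The variable $d_a$ is distributed as a sum of $r$ consecutive Doob increments of $\varphi^a$, with indices at most $(1-\epsilon)m$ for some $\epsilon>0$. Hence $\E|d_a|^2=O(1/m)$ and $\E|d_a|^3=o(1/m)$.

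Expand $\E\prod_a(\mu_a+d_a)$. Terms with one factor $d_a$ vanish. Terms with two factors $d_a,d_b$ are $O(1/m)$, and by symmetry they depend on the block only through the number of its indices in $S_a\cap S_b$. Terms with more factors are $o(1/m)$. This has two consequences.

First, replacing one shared index by a private copy in each of its sets changes the expectation by $O(1/m)$. Two families whose cell sizes differ by at most $\eta m$ can be reduced to a common family by $O(\eta m)$ such steps. Their expectations therefore differ by $O(\eta)$.

Second, replacing a block by another with the same pairwise intersection counts changes the expectation by $o(1/m)$.

The limiting cell proportions of the two patterns jointly satisfy linear equations with integer coefficients. So they can be approximated, within any $\eta$, by non-negative rational solutions of the same equations. Let $r$ be a common denominator. Each approximating pattern consists of $\lfloor m/r\rfloor$ copies of one block and $O(1)$ private indices. Exchange the blocks one at a time. The private fractions stay bounded below, so the total change is $o(1)$. Letting $\eta\to0$ proves the first claim.

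For \eqref{eq:UM}, write the first moment using $k+l$ independent uniform $m$-subsets of $[N]$. Their cell proportions converge in probability, with pairwise overlaps $p$ and private fractions $(1-p)^{k+l-1}$. The second moment corresponds to sets that share $\lfloor pm\rfloor$ indices and are otherwise disjoint.
\end{proof}

\subsection*{Martingales of non-random modulus}

In the next two lemmas, assume that
\begin{equation}\label{eq:standing}
\varphi\text{ is Lindeberg}\qquad\text{and}\qquad|M(p)|\overset{P}{\to}c>0.
\end{equation}
By \eqref{F2}, $|M_\ell|\overset{P}{\to}c$ whenever $\ell/m\to p$.

A \emph{direction} is a real function $h(z)=h(X_1,\dots,X_{j_0};z)$ with $\limsup j_0/m<p$ and
\[
\int h\,dP=0,\qquad m\int h^2dP\le R,\qquad|h|\le\eta_m,
\]
for non-random $R<\infty$ and $\eta_m\to0$. Sums of directions are directions. For $j\ge j_0$, define
\begin{align*}
\partial_hM_j&=m\int M_{j+1}(X_1,\dots,X_j,z)\,h(z)\,P(dz),\\
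\partial^2_{h,h'}M_j&=m^2\iint M_{j+2}(X_1,\dots,X_j,z,z')\,h(z)h'(z')\,P(dz)P(dz').
\end{align*}
By Bessel's inequality, both are bounded when $j/m$ stays away from one. By symmetry, $\partial_hM_j$ is a martingale in $j\ge j_0$.

We will use the following truncation. Suppose that a real function $d(z)$ has all the properties of a direction except the bound by $\eta_m$, and that $m\E\int|d|^3dP\to0$. Let $h$ be $d\,\mathbf1\{|d|\le\eta_m/2\}$ minus its $P$-mean. If $\eta_m\to0$ slowly enough, then $h$ is a direction and
\begin{equation}\label{eq:trunc}
m\,\E\int(d-h)^2dP\to0.
\end{equation}

\begin{lemma}\label{lem:tilt}
Assume \eqref{eq:standing}, and let $\ell/m\to p$. For all directions $h,h'$,
\[
\re\big(\overline{M_\ell}\,\partial_hM_\ell\big)\overset{P}{\to}0,\qquad
\overline{\partial_{h'}M_\ell}\;\partial_hM_\ell+\overline{M_\ell}\;\partial^2_{h,h'}M_\ell\overset{P}{\to}0.
\]
\end{lemma}

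\begin{proof}
Take $r=\lfloor\epsilon m\rfloor$, with $\epsilon>0$ so small that $j_0+r\le\ell$ and $\ell+2r\le m$. Define the random polynomial
\[
H(s)=\E\Big[\varphi\prod_{j=\ell+1}^{\ell+r}\{1+sh(X_j)\}\,\Big|\,\F_\ell\Big].
\]

\emph{Step 1: $|H(s)|\overset{P}{\to}c$ for each real $s$.} For large $m$, $Q=(1+sh)P$ is a probability measure, determined by $\F_{j_0}$. If at most $r$ observations after the first $j_0$ are drawn from $Q$, the likelihood ratio has second moment at most $e^{s^2R}$.

For $0\le k\le r$, define $Y_k$ as follows. Draw $X_{j_0+1},\dots,X_{j_0+k}$ from $Q$, and the rest of the first $\ell$ observations from $P$. Integrate $\varphi$ over its other arguments, using $Q$ for $r-k$ of them and $P$ for the remainder. Then $Y_0$ has the law of $H(s)$, and $Y_r$ is $M_\ell$ under a tilted law. With $f(y)=(|y|^2-c^2)^2$, Cauchy--Schwarz gives $\E f(Y_r)\to0$.

To compare $Y_k$ with $Y_{k+1}$, fix the $\ell-1$ observed variables other than $X_{j_0+k+1}$, and integrate $r-k-1$ arguments against $Q$. What remains is a kernel in at least $r$ arguments. Let $\Lambda_0,\Lambda_1,\Lambda_2$ be its Hoeffding components of orders $0,1,2$ under $P$. Then $\int|\Lambda_1|^2dP\le C/m$ and $\iint|\Lambda_2|^2dP\,dP\le C/m^2$. Put
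\[
a=s\int\Lambda_1h\,dP,\qquad b(z)=s\int\Lambda_2(z,z')h(z')P(dz').
\]
Thus $|a|\le C/m$, $\int b\,dP=0$ and $\int|b|^2dP\le C/m^3$. Conditionally,
\[
Y_k=\Lambda_0+a+\Lambda_1(Z)+b(Z),\ \ Z\sim P,\qquad\quad Y_{k+1}=\Lambda_0+\Lambda_1(Z),\ \ Z\sim Q.
\]
Expand $f$ to second order around $\Lambda_0$. Both variables have mean $\Lambda_0+a$. Their second moments about $\Lambda_0$ differ by $O(\eta_m/m+m^{-2})$. Therefore
\[
|\E f(Y_k)-\E f(Y_{k+1})|\le C\,\E\int|\Lambda_1|^3dP+o(1/m).
\]
Now $\Lambda_1(z)$ is an average of $\Delta_j(z)$, with $j=\ell+r-k-1\le m-r$. So $m\E\int|\Lambda_1|^3dP$ is at most the mean of $m\int|\Delta_j(z)|^3P(dz)$ under a law in which at most $r$ observations are tilted. This variable is bounded by \eqref{F2}, and its untilted mean tends to zero uniformly in $j\le m-r$. By Cauchy--Schwarz, so does its tilted mean. Summing over $k$ gives $\E f(Y_0)\to0$.

\emph{Step 2: the phase of $H$ is linear.} For $|w|\le1/2$ we have $|1+w|\le1+\re w+(\im w)^2$. Hence
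\[
|H(s)|\le\Big(\int|1+sh|\,dP\Big)^r\le e^{R(\im s)^2}\qquad\text{for }|s|\le1/(2\eta_m).
\]
Any subsequence has a further subsequence along which, almost surely, $|H(s)|\to c$ for all rational $s$. By Montel's theorem, the functions $H$ are relatively compact for locally uniform convergence. Any limit $H_\infty$ is entire and satisfies $|H_\infty(s)|\le e^{R(\im s)^2}$ and $H_\infty(s)\overline{H_\infty(\bar s)}=c^2$. It has no zeros and has order at most two. By Hadamard's theorem it is the exponential of a polynomial of degree at most two:
\[
H_\infty(s)=c\exp\{\ii(b_0+b_1s+b_2s^2)\},\qquad b_0,b_1,b_2\in\mathbb R.
\]
Boundedness on the line $\im s=1$ forces $b_2=0$. Consequently
\[
\re\big\{\overline{H(0)}H'(0)\big\}\overset{P}{\to}0,\qquad H(0)H''(0)-H'(0)^2\overset{P}{\to}0.
\]
Here $H(0)=M_\ell$, $H'(0)=(r/m)\partial_hM_\ell$ and $H''(0)=r(r-1)m^{-2}\partial^2_{h,h}M_\ell$. This proves the first assertion. Polarization gives
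\[
M_\ell\,\partial^2_{h,h'}M_\ell=\partial_hM_\ell\,\partial_{h'}M_\ell+o_P(1).
\]
Multiply by $\overline{M_\ell}$, substitute $\overline{M_\ell}\,\partial_{h'}M_\ell=-M_\ell\overline{\partial_{h'}M_\ell}+o_P(1)$, and divide by $M_\ell$. This gives the second assertion.
\end{proof}

\begin{lemma}\label{lem:modulus}
Under \eqref{eq:standing}, $\Var|M(x)|^2\to0$ for every $x\in[0,1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the derivative of the phase is known in advance.} Let $h$ be a direction determined by $\F_{j_0}$. Put $\ell=\lfloor pm\rfloor$ and $\Psi=\overline{M_\ell}\,\partial_hM_\ell$. We show that
\begin{equation}\label{eq:Psi}
\E\big|\Psi-\E[\Psi\mid\F_{j_0}]\big|^2\to0.
\end{equation}
Let $\Delta'=\partial_hM_\ell-\partial_hM_{\ell-1}$ and $r=\lfloor(1-p)m/2\rfloor$. Let $\widetilde\Delta$ be $M_{\ell+r}$ minus its integral over $X_\ell$, so that $\widetilde\Delta$ has the law of $\Delta_{\ell+r}$. By symmetry and Cauchy--Schwarz,
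\[
|\Delta'|=\frac mr\Big|\E\Big[\widetilde\Delta\sum_{j=\ell+1}^{\ell+r}h(X_j)\,\Big|\,\F_\ell\Big]\Big|\le C\,\E\big[|\widetilde\Delta|^2\mid\F_\ell\big]^{1/2}.
\]
Thus $\E|\Delta'|^2\le C/m$ and $\E|\Delta'|^3=o(1/m)$.

The variable
\begin{equation}\label{eq:product}
\Psi=\big(\overline{M_{\ell-1}}+\overline{\Delta_\ell}\big)\big(\partial_hM_{\ell-1}+\Delta'\big)
\end{equation}
is bounded and symmetric in $X_{j_0+1},\dots,X_\ell$. Let $d_j$, for $j_0<j\le\ell$, be its Doob increments. By \eqref{eq:product} and the conditional version of \eqref{F3}, $\E|d_j|^2\le C/m$ and $\E|d_j|^3=o(1/m)$, uniformly in $j$.

Fix $\epsilon>0$, and take any sequence $j$ with $j_0<j\le(p-\epsilon)m$. Let $h'$ be a direction determined by $\F_{j-1}$. Symmetry and \eqref{eq:product} give
\begin{align*}
m\int d_j(z)h'(z)P(dz)&=m\,\E[\Psi h'(X_\ell)\mid\F_{j-1}]\\
&=\E\Big[\overline{\partial_{h'}M_{\ell-1}}\,\partial_hM_{\ell-1}+\overline{M_{\ell-1}}\,\partial^2_{h,h'}M_{\ell-1}
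+m\overline{\Delta_\ell}\Delta'h'(X_\ell)\,\Big|\,\F_{j-1}\Big].
\end{align*}
The sum of the first two terms is bounded and tends to zero by Lemma~\ref{lem:tilt}. The last term tends to zero in $L^1$ because $\sup|h'|\to0$.

By the conditional version of \eqref{F2}, $m\int|d_j|^2dP\le C/\epsilon$. We may therefore use \eqref{eq:trunc} to let $h'$ approximate $\re d_j$, and then $\im d_j$. This shows that $m\E|d_j|^2\to0$. The sequence $j$ was arbitrary, so the convergence is uniform over $j_0<j\le(p-\epsilon)m$. The remaining indices contribute at most $C\epsilon$ to $\sum_j\E|d_j|^2$. This proves \eqref{eq:Psi}.

\emph{Step 2: $x<p$.} Let $j_0=\lfloor xm\rfloor$. By \eqref{eq:Psi} and Lemma~\ref{lem:tilt}, $\Psi=\ii\kappa+o_P(1)$ for a bounded, real, $\F_{j_0}$-measurable $\kappa$. Multiplying by $M_\ell$ and conditioning on $\F_{j_0}$ yields
\[
c^2\,\partial_hM_{j_0}=\ii\kappa M_{j_0}+o_P(1).
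\]
Hence $\re(\overline{M_{j_0}}\partial_hM_{j_0})\to0$ in $L^1$. This quantity equals $m\int d(z)h(z)P(dz)$ with $d(z)=\re\{\overline{M_{j_0}}\Delta_{j_0+1}(z)\}$. Choosing $h$ by \eqref{eq:trunc} gives $m\E\int d^2dP\to0$. By the Efron--Stein inequality and symmetry,
\[
\Var|M_{j_0+1}|^2\le m\,\E\big(|M_{j_0+1}|^2-|M_{j_0}|^2\big)^2=m\,\E\big(2d(X_{j_0+1})+|\Delta_{j_0+1}|^2\big)^2\to0.
\]
By \eqref{F2}, the same holds for $\Var|M(x)|^2$.

\emph{Step 3: $x\ge p$.} Put $y=p/2$. Apply \eqref{F1} conditionally on $\F(y)$. For $y<x<1$ it gives
\[
\E\big[|M(x)|^2\mid\F(y)\big]=A\Big(\frac{x-y}{1-y}\Big)+o(1),
\]
where $A$ is a random power series whose coefficients are non-negative and sum to at most one. The function $A-\E A$ is bounded by $2$ on the unit disc. By Step 2, it tends to zero in probability at every point of an interval. By Vitali's theorem, it does so at every point of the open disc. Thus $\Var\E[|M(x)|^2\mid\F(y)]\to0$ for all $x\in(y,1)$.

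Let $W'_k$ be the Hoeffding weights of $|M(x)|^2$. By \eqref{F1}, the last limit implies that $W_k'\to0$ for each $k\ge1$. With $j=\lfloor xm\rfloor$, we also have
\[
\sum_kkW'_k=j\,\E\Var\big(|M_j|^2\mid\F_{j-1}\big)\le4j\,\E|\Delta_j|^2\le C.
\]
Hence $\Var|M(x)|^2=\sum_{k\ge1}W'_k\to0$.
\end{proof}

\begin{lemma}\label{lem:phase}
Let $\varphi$ be Lindeberg. Suppose that $|M(x)|\overset{P}{\to}a(x)$ for all $x\in[0,1)$, where $a$ is non-random and $a(0)>0$. Put $V(x)=M(x)/|M(x)|$, with $0/0=1$. For $0\le y<x<1$ and integers $k\ge1$,
\[
\E[V(x)^k\mid\F(y)]=V(y)^k\{a(y)/a(x)\}^{k^2}+o_P(1).
\]
\end{lemma}

\begin{proof}
The function $a$ is non-decreasing and, by \eqref{F2}, Lipschitz on $[0,x]$. Split $[y,x]$ into equal intervals $[x_l,x_{l+1}]$ of length $\delta$. Put $\zeta_l=V(x_{l+1})/V(x_l)$ and $r_l=a(x_l)/a(x_{l+1})=1-O(\delta)$. The martingale property gives
\[
\E[\zeta_l\mid\F(x_l)]=r_l+o_P(1).
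\]
Rosenthal's inequality, \eqref{F2} and the Lindeberg property give $\E|M(x_{l+1})-M(x_l)|^4\le C\delta^2+o(1)$. Hence $\E|\zeta_l-1|^3\le C\delta^{3/2}+o(1)$.

For $|\zeta|=1$ and fixed $k$,
\[
\zeta^k=1+\ii k\im\zeta-k^2(1-\re\zeta)+O(|\zeta-1|^3).
\]
It follows that $\E\big|\E[\zeta_l^k\mid\F(x_l)]-r_l^{k^2}\big|\le C\delta^{3/2}+o(1)$. Condition successively on the $\F(x_l)$, from right to left. The total error in $L^1$ is at most $C\delta^{1/2}+o(1)$. Let $\delta\to0$.
\end{proof}

\begin{lemma}\label{lem:cf}
Let $\psi$ be a characteristic function. Suppose that, for all sufficiently small $t=2^{-l}$ and all integers $k\ge1$,
\begin{equation}\label{eq:cf}
\psi(kt)=\{\psi(t)/|\psi(t)|\}^k\,|\psi(t)|^{k^2}.
\end{equation}
Then $\psi$ is the characteristic function of a normal law.
\end{lemma}

\begin{proof}
Taking moduli gives $|\psi(s)|=e^{-vs^2/2}$ for some $v\ge0$ and all positive dyadic $s$. By continuity this holds for all $s$. The function $\psi/|\psi|$ is then continuous, and it is multiplicative on the positive dyadic numbers. So it equals $e^{\ii\mu s}$ for some real $\mu$.
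\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Its Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\chi$ be the characteristic function of the limiting measure. For fixed $t$, let $\varphi$ be the average of $e^{\ii t\tau}$ over $\omega$ and over the orderings of its $m$ arguments. Then
\begin{equation}\label{eq:UG}
U=\E[e^{\ii tT^*}\mid X]=\chi(t)e^{\ii tG}+o_P(1).
\end{equation}

\emph{Tightness.} Hoeffding's decomposition gives $\Var U\le(m/N)\Var\varphi$. Therefore
\[
|\chi(t)|^2-|\E\varphi|^2\le p(1-|\E\varphi|^2)+o(1),
\]
and so
\begin{equation}\label{eq:tight}
\liminf|\E e^{\ii tG}|^2\ge\liminf|\E\varphi|^2\ge\frac{|\chi(t)|^2-p}{1-p}.
\end{equation}
The right side tends to one as $t\to0$. Let $G'$ be an independent copy of $G$. Then
\[
\PP(|G-G'|>2/t_0)\le\frac1{t_0}\int_{-t_0}^{t_0}\big(1-|\E e^{\ii tG}|^2\big)\,dt .
\]
By Fatou's lemma, $G-G'$ is tight. Hence so is $G$ minus its median. Subtract this median from both $G$ and $T^*$. Consider a subsequence along which $G$ converges in law, and let $\psi$ be the limiting characteristic function.

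\emph{Normality.} Fix $t$ with $|\chi(t)|^2>p$, and put $c=|\chi(t)|$. By \eqref{eq:UG} and Lemma~\ref{lem:lindeberg}, $\varphi$ is Lindeberg under either hypothesis of the theorem. By \eqref{eq:UM}, $\E(|M(p)|^2-c^2)^2\to0$, so \eqref{eq:standing} holds.

By Lemma~\ref{lem:modulus}, along a further subsequence $|M(x)|\overset{P}{\to}a(x)$ for all $x<1$, with $a$ non-random. Here $a(p)=c$ and $M(0)\to\chi(t)\psi(t)$, which is non-zero by \eqref{eq:tight}. Combining \eqref{eq:UG}, \eqref{eq:UM} and Lemma~\ref{lem:phase} gives
\[
\chi(t)^k\psi(kt)=\lim\E U^k=\lim\E M(p)^k
=c^k\left\{\frac{\chi(t)\psi(t)}{c\,|\psi(t)|}\right\}^k|\psi(t)|^{k^2}.
\]
This is \eqref{eq:cf}, and Lemma~\ref{lem:cf} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
We have $\E\widehat F(\theta_0+\sigma_mx)=\PP(T\le x)$. By Markov's inequality, each $(\widehat Q(a)-\theta_0)/\sigma_m$ is tight. By \eqref{eq:nonrandom}, every subsequence has a further subsequence along which $(\widehat Q(a)-\widehat Q(1/2))/\sigma_m$ converges in probability to a finite constant for each rational $a\in(0,1)$. Convergence of quantile functions on a dense set implies weak convergence. So Theorem~\ref{thm:main} applies to
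\[
T^*=(\widehat\theta_S-\theta_0)/\sigma_m,\qquad G=(\widehat Q(1/2)-\theta_0)/\sigma_m,
\]
with $S$ a uniform $m$-subset of $[N]$. Every other scaled quantile differs from $G$ by a constant plus $o_P(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\nu(x)=e^{-|x|}/2$, $\nu'(x)=\nu(x-\log2)$ and $\beta=1-1/p\in[-1,0)$. Since $|\nu'-\nu|\le\nu$, the function $\nu_k=\nu+\beta^k(\nu'-\nu)$ is a probability density for every $k\ge0$.

Let $X_j=(B_j,Y_j)$, where $B_j$ is Bernoulli$(1/N)$ and $Y_j$ is an independent uniform variable on $[0,1]$. Define $\widehat\theta_S$ as the quantile function of $\nu_k$, with $k=\sum_{j\in S}B_j$, evaluated at $\sum_{j\in S}Y_j$ modulo one. Given all the $B_j$, the refits are pairwise independent. Hence $\widehat F(x)$ differs from its conditional mean by $o_P(1)$.

The total $K=\sum_{j\le N}B_j$ is asymptotically Poisson$(1)$. Given $K$, the count $k$ in a uniform subset is asymptotically $\mathrm{Bin}(K,p)$, and
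\[
\E\big[\beta^{\mathrm{Bin}(K,p)}\mid K\big]=(1-p+p\beta)^K=\mathbf1\{K=0\}.
\]
So $\widehat F$ approaches the law with density $\nu'$ when $K=0$, and the law with density $\nu$ otherwise. Therefore $\widehat Q(a)$ equals the $a$-quantile of $\nu$ plus $(\log2)\mathbf1\{K=0\}+o_P(1)$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boot}]
Let $m=\lfloor0.7N\rfloor$. Generate the bootstrap indices by first drawing their pattern of ties $\omega$. Then assign $I_1,I_2,\dots$, drawn without replacement, to the distinct values in order of appearance. Since $1-1/e<0.7$, at most $m$ of these are needed with probability tending to one. On that event, set $T^*=(\widehat\theta_N^*-\theta_0)/\sigma_N$, and otherwise set $T^*=0$. This is an $m$-resample. Apply Theorem~\ref{thm:main} with $G=(\widehat\theta_N-\theta_0)/\sigma_N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:equiv}}

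Let $\Gamma(x)$ be the conditional law of $T$ given $\F(x)$. Its characteristic function at $t$ is $M^t(x)$, the Doob martingale of the kernel $e^{\ii tT}$. Since $T$ is tight, the random measures $\Gamma(x)$ are tight.

The $k$ values of $T$ in the definition of joint normality are conditionally independent draws from $\Gamma(x)$. Consequently (c) is equivalent to the following statement.
\begin{itemize}
\item[(c$'$)] For each $x\in[0,1)$, every limit in law of $\Gamma(x)$ has the form $N(\mu,v)$, where $\mu$ may be random and $v$ is non-random.
\end{itemize}
Indeed, the directing measure of an exchangeable Gaussian sequence has this form. Conversely, (c$'$) at $x=0$ makes the limits of $T$ normal. Dividing characteristic functions then shows that $\mu$ is normal, which gives (c).

The implication (b)$\Rightarrow$(a) is immediate.

\paragraph{Proof of (a)$\Rightarrow$(c).} Fix $y\in[0,1)$ and a subsequence along which $\Gamma(y)$ converges in law. As in the proof of Corollary~\ref{cor:width}, the hypothesis of Theorem~\ref{thm:main} holds along a further subsequence. The proof of that theorem shows that, for each small $t$, Lemma~\ref{lem:phase} applies to $e^{\ii tT}$ along a subsequence, with some function $a_t$.

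Stability and a diagonal argument give
\[
\lim_{x\uparrow1}\limsup_m\E|e^{\ii tT}-M^t(x)|^2=0.
\]
Thus $a_t(x)\to1$ as $x\uparrow1$. Letting $x\uparrow1$ in Lemma~\ref{lem:phase} yields
\[
M^{kt}(y)=\{M^t(y)/|M^t(y)|\}^k\,a_t(y)^{k^2}+o_P(1).
\]
So the characteristic function of the limit of $\Gamma(y)$ almost surely satisfies \eqref{eq:cf}, and its modulus at $t$ is the constant $a_t(y)$. Lemma~\ref{lem:cf} gives (c$'$).

\paragraph{Proof of (c)$\Rightarrow$(b).} This part does not use stability. Pass to a subsequence along which $\E|M^1(x)|^2\to e^{-v(x)}$ for all $x\in[0,1)$. By (c$'$) and \eqref{F2}, $v$ is finite and locally Lipschitz. With $\mu(x)$ a median of $\Gamma(x)$, statement (c$'$) gives
\begin{equation}\label{eq:condnormal}
M^t(x)=\exp\{\ii t\mu(x)-t^2v(x)/2\}+o_P(1)\qquad\text{for all }t\in\mathbb R.
\end{equation}
By the martingale property,
\[
\mu(x+\delta)-\mu(x)\overset{d}{\to}N\big(0,\,v(x)-v(x+\delta)\big).
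\]
Hence $\limsup\E|M^t(x+\delta)-M^t(x)|^4\le C\delta^2$ for small $\delta$. By Burkholder's inequality, the sum of $\E|\Delta_j|^4$ over $xm<j\le(x+\delta)m$ is at most $C\delta^2+o(1)$. Now \eqref{F3} gives $\limsup m\E|\Delta_{\lfloor xm\rfloor}|^4\le C\delta$, and $\delta$ is arbitrary. Together with \eqref{F2} and Cauchy--Schwarz, this shows that every kernel $e^{\ii tT}$ is Lindeberg.

Apply Lemma~\ref{lem:overlap} to $e^{\ii t_1T},\dots,e^{\ii t_kT}$. It shows that $k$ conditionally independent draws from the scaled subsample distribution have the same limit laws as $k$ such draws from $\Gamma(p)$. These laws, over all $k$, determine the law of a random measure. So every limit of the scaled subsample distribution has the form $N(\mu,v(p))$, and
\[
\mathrm{Width}(\CI_{a,b})/\sigma_m\overset{P}{\to}\sqrt{v(p)}\,\{\Phi^{-1}(b)-\Phi^{-1}(a)\}.
\]
Every subsequence has a further subsequence of this kind. Therefore \eqref{eq:nonrandom} holds with $w_m(a,b)$ a median of the scaled width.\hfill$\square$

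\section{Proof of Theorem~\ref{thm:wald}}

The algorithm is equivariant, so we may take $\theta_0=0$ and $\sigma_m=1$. It suffices to work along a subsequence on which \eqref{eq:condnormal} holds. Then $v(0)=1$, and all the kernels $e^{\ii tT}$ are Lindeberg.

\emph{Step 1: the form of $v$.} By \eqref{F1}, $e^{-t^2v(x)}=\lim\E|M^t(x)|^2$ is a power series in $x\in[0,1)$ with non-negative coefficients. So is $t^{-2}(e^{-t^2v(x)}-e^{-t^2})$, whose constant term is zero and whose coefficients sum to at most one. Let $t\to0$ along a sequence on which all coefficients converge. This gives \eqref{eq:v}.

\emph{Step 2: consistency of $\widehat v_j$.} Pairs with overlap $j\ge m^2/N$ exist, since $2m-m^2/N\le N$. Let $j/m\to x\in(p,1)$, and let $K$ be the average of $\exp\{\ii t(\widehat\theta_S-\widehat\theta_{S'})\}$ over the ordered pairs with $|S\cap S'|=j$. Then $K$ is real, and $\E K=\E|M^t_j|^2\to e^{-t^2v(x)}$.

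The moment $\E K^2$ involves two independent random pairs. The limiting overlap is $x$ within a pair and $p$ between pairs. Each of the four sets has private fraction $(1-x)\{1-(2-x)p\}>0$. The same overlaps arise if all four sets share $\lfloor pm\rfloor$ indices and each pair shares $j-\lfloor pm\rfloor$ further indices of its own. By Lemma~\ref{lem:overlap} and \eqref{eq:condnormal},
\[
\E K^2=\E\big(\E[|M_j^t|^2\mid\F(p)]\big)^2+o(1)\to e^{-2t^2v(x)}.
\]
So the empirical law of the differences converges in probability to $N(0,2v(x))$. Hence $\widehat v_j\overset{P}{\to}v(x)$.

Let $\kappa=O_P(1)$ be the $4/5$-quantile of the values $|\widehat\theta_S|$. For each $j$, at least $3/5$ of the pairs have both values at most $\kappa$ in modulus. Thus $\max_js_j\le2\kappa$. By bounded convergence,
\[
\frac1m\sum_j\{\widehat v_j-v(j/m)\}^2\overset{P}{\to}0.
\]

\emph{Step 3: extrapolation.} Let $f(x)=\sum_k\widehat w_k(1-x^k)$ be the fitted function. One feasible choice of weights takes $w_k$ from \eqref{eq:v} for $k<m$, and puts $1-\sum_{k<m}w_k$ at $k=m$. The resulting function is bounded by one and converges to $v$ locally uniformly on $[0,1)$. Since $\widehat w$ is a minimizer,
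\[
\frac1m\sum_j\{f(j/m)-v(j/m)\}^2\overset{P}{\to}0.
\]
Pass to a subsequence along which this convergence is almost sure. As $f$ is monotone and $v$ is continuous, $f(x)\to v(x)$ for every $x\in(p,1)$.

We have $f(x)\ge(1-x)\sum_k\widehat w_k$, so the sums $\sum_k\widehat w_k$ are bounded. The polynomials $f$ are therefore uniformly bounded on the complex unit disc. By Vitali's theorem, they converge to $v$ throughout the open disc. In particular, $\widehat\sigma^2=f(0)\to v(0)=1$. The coverage statement follows from Slutsky's theorem.\hfill$\square$

\end{document}
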